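# A limit law for the ground-state energy of a class of full-RSB spherical spin glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the typical fluctuations of the ground-state energy for a class of spherical spin glasses with full replica-symmetry breaking. The covariance is a polynomial $q^2/2+g_rq^r+\dots$ with $r\ge13$ that satisfies the positive-Schwarzian condition. The random field is either absent or of critical variance. We prove that the intensive ground-state energy fluctuates on the scale $N^{-1/\eta}$, where $\eta=3(r-2)/(2r-3)$, and converges in law on that scale. The limit is a renormalised maximum of a Gaussian field coupled to the GOE Airy point process. It depends only on $r$, $g_r$ and the rescaled field. Its density is log-concave, and its deep-energy tail is $\exp(-(I_r+o(1))x^\eta)$ with an explicit constant $I_r$. For these models this proves the scaling form and the tail conjectured by Lacroix-A-Chez-Toine, Fyodorov and Le Doussal, and identifies the distribution.

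## I. Introduction

### A. Model

The law of the global minimum of a strongly correlated random landscape is known in few cases. We study it for the spherical spin glass, the centred Gaussian field on the sphere $\mathbf x^2=N$ with

$$\mathbb E\,H(\mathbf x)H(\mathbf y)=Nf\Big(\frac{\mathbf x\cdot\mathbf y}N\Big),\qquad f(q)=\Gamma q+\frac{q^2}2+v(q),\qquad v(q)=\sum_{p=r}^Pg_pq^p. \tag{1}$$

Here $g_p\ge0$, $g_r>0$, and $\Gamma\ge0$ is the variance of a random magnetic field. Any other positive quadratic coefficient reduces to $1/2$ by rescaling $H$. The intensive ground-state energy is $e_{\min}=N^{-1}\min H$.

### B. Average ground-state energy

The limit of $e_{\min}$ is given by the Crisanti–Sommers formula [2–4]. Put $a=\sqrt{f''}$ and $z_*=-(1/a)'$. We assume that

$$z_*'(q)>0\qquad\text{for }0<q\le1, \tag{2}$$

which says that $f'$ has positive Schwarzian derivative. For example, (2) holds for $v=g_rq^r$ when $g_r<2(r-3)/(r^2(r-1))$. Under (2) the zero-field model has full replica-symmetry breaking (FRSB), and $e_{\min}$ converges to $e_c=-\int_0^1a$. The deep states are organised in a tree, whose inner vertices are deep states on smaller spheres [5, 6].

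### C. Fluctuations of the ground-state energy and aim of the paper

Several limit laws are known for spherical models.

- In a field of fixed strength, even models have Gaussian fluctuations [3].
- The pure $2$-spin model has Tracy–Widom fluctuations [7]. A weak field deforms them into a one-parameter family [8, 9].
- The pure $p$-spin models with $p\ge3$ have Gumbel fluctuations [10].

For FRSB models, Lacroix-A-Chez-Toine, Fyodorov and Le Doussal [1] computed the large deviation function by replicas and extracted the exponents

$$\eta=\frac{3(r-2)}{2r-3},\qquad\nu=\frac{2r-3}{r-1}. \tag{3}$$

They conjectured that, when $\Gamma=\kappa N^{-1/(\eta\nu)}$, the energy has a limiting distribution on the scale $N^{-1/\eta}$, with a tail of exponent $\eta$. Their method does not give the distribution, and they left its determination open.

Rigorous large deviation results for deep ground states were later obtained in [6, 11]. The closest work on typical fluctuations concerns the Ising Sherrington–Kirkpatrick model at positive temperature. Aronow and Lopatto [12] give quantitative bounds. Two preprints [13] announce the exponent $1/6$ and the existence of a nondegenerate limit law. We do not use these results.

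We prove the conjectured scaling form and tail for $r\ge13$, and we construct the limit. This gives infinitely many distinct universality classes. The main step is to show that the fluctuation of $e_{\min}$ is already decided on a very small sphere, where only the edge of the spectrum of the quadratic couplings matters.

The proof draws on several earlier ideas:

- Kac–Rice counting [14], and the ancestors and bands of Subag [5];
- first-moment estimates along a line of ancestors, as in branching Brownian motion [15];
- interpolation in a planted model, as in Huang and Sellke [6];
- Guerra's bound [16] for positive and negative moments [17].

Section II states the results. Section III derives them from three estimates, and Section IV discusses what remains open. Appendix A collects the tools, and Appendices B–D prove the three estimates.

## II. Main results

### A. The limiting variable

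Let $\alpha_1<\alpha_2<\dots$ be the eigenvalues of the stochastic Airy operator with $\beta=1$ [18]. They are the limits in law of $N^{2/3}(2-\lambda_i)$, where $\lambda_1>\lambda_2>\dots$ are the eigenvalues of a GOE matrix with limiting spectrum $[-2,2]$.

Fix $\kappa\ge0$. With independent standard Gaussian coefficients, independent of the $\alpha_i$, define

$$U(y)=\sqrt\kappa\sum_iG_iy_i+\sqrt{g_r}\sum_{i_1,\dots,i_r}G_{i_1\dots i_r}y_{i_1}\cdots y_{i_r}$$

on finitely supported sequences $y$. Its covariance is $u(y\cdot y')$, where $u(t)=\kappa t+g_rt^r$. Put $c_m=(12m/\pi^2)^{1/3}$ and

$$X_{L,m}=\max_{y\in\mathbb R^m,\ |y|^2=L}\Big[-\frac12\sum_{i\le m}\alpha_iy_i^2+U(y)\Big]-\frac{c_m}2u'(L)+\frac18\int_0^Lu''(t)^2dt. \tag{4}$$

### B. Convergence and tail

**Theorem.** *Assume (1), (2) and $r\ge13$. Fix $\kappa\ge0$, let $\Gamma=\kappa N^{-1/(\eta\nu)}$, and put*

$$X^{(N)}=N^{1/\eta}\big(e_c-\Gamma/2-e_{\min}\big).$$

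1. *For each $L\ge1$, the limit $X_L=\lim_{m\to\infty}X_{L,m}$ exists almost surely. The limit $X=\lim_{L\to\infty}X_L$ exists in probability.*
2. *There is $c>0$ such that, for all large $N$, some coupling satisfies $\mathbb P(|X^{(N)}-X|>N^{-c})\le e^{-N^c}$.*
3. *$X$ has a log-concave density. The density of $X^{(N)}$ converges to it in $L^1$, and all moments converge.*
4. *As $x\to+\infty$, $\ln\mathbb P(X>x)\sim-I_rx^\eta$, where*

$$I_r=\frac{g_r^3r^2(r-2)^3(r-3)}{12}\left(\frac{4(2r-3)}{g_r^2\,r(r-2)^3(r-3)}\right)^{\eta}. \tag{5}$$

The constant $I_r$ equals the constant $\xi_r$ predicted in [1], evaluated at $g_2=1/2$. Since $1<\eta<3/2$, the law of $X$ is not Gaussian, Gumbel or Tracy–Widom. Different values of $r$ give different laws. The coefficients $g_p$ with $p>r$ enter only through the centring.

The theorem also gives

$$\operatorname{Var}e_{\min}\sim N^{-2/\eta}\operatorname{Var}X,\qquad\mathbb E\,e_{\min}=e_c-\Gamma/2-N^{-1/\eta}\big(\mathbb EX+o(1)\big).$$

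## III. Derivation of the limit law

Constants $c,C>0$ may depend on $v$ and $\kappa$, and $N$ is large. We write $A\lesssim B$ for $A\le(\ln N)^CB$, and $A\asymp B$ for $cB\le A\le CB$.

Extend $H$ to $\mathbb R^N$ as a polynomial and set $h(x)=-H(\sqrt Nx)/N$. This field has covariance $f(x\cdot y)/N$. Define

$$M(q)=\max_{|x|^2=q}h(x),\qquad Y(q)=N\Big[M(q)-\frac\Gamma2-\int_0^qa\Big],$$

$$q_*=N^{-\frac1{3(r-2)}},\qquad\sigma=N^{1/3}q_*=q_*^{3-r},\qquad n(q)=Nq^{3(r-2)}.$$

Then $\Gamma=\kappa q_*^{r-1}$ and $X^{(N)}=Y(1)/\sigma$.

### A. Three estimates

**The cumulant generating function.** The first estimate is a finite-$N$ form of the formula of [1] for positive Laplace parameter.

**Proposition 1.** *Let $0<\epsilon\le1$ and $n=1+N\epsilon^3$. Let $\xi(t)=\gamma t+t^2/2+\sum_{p=3}^P\gamma_pt^p$ be convex on $[-1,1]$, with $0\le\gamma,\gamma_p\le C\epsilon$ and some $\gamma_p>0$. Let $M$ be the maximum, on the unit sphere of $\mathbb R^{N+1}$, of the field with covariance $\xi/N$. For $c\epsilon n^{-1/2}\le s\le C\epsilon$,*

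$$\big|\ln\mathbb Ee^{sNM}-sN\mathcal P_s\big|\lesssim n^{1/4}.$$

*Here $\mathcal P_s$ is the infimum of*

$$\mathcal P(\hat z)=\frac12\Big[\gamma\hat z(0)+\int_0^1\Big(\xi''\hat z+\frac1{\hat z}\Big)\Big]$$

*over $\hat z(t)=\chi+\int_t^1z$, with $\chi>0$ and $z\ge s$ nondecreasing.*

With $E_\xi=\gamma/2+\int_0^1\sqrt{\xi''}$ we have the identity

$$\mathcal P(\hat z)-E_\xi=\frac12\int_0^1\frac{(\hat z\sqrt{\xi''}-1)^2}{\hat z}+\frac\gamma2(\hat z(0)-1). \tag{6}$$

**Corollary.** *Suppose in addition that $n\le C$, or that $\gamma=0$ and $(\xi'')^{-1/2}$ is concave on $[0,1]$ with slope at most $-c\epsilon$. For $T\ge n^{1/4}$, with probability at least $1-e^{-T}$,*

$$N(E_\xi-M)\lesssim\sqrt{n^{1/4}T}/\epsilon. \tag{7}$$

*Proof.* Take $s$ to be a small multiple of $\epsilon$. By (6), $sN|\mathcal P_{s'}-E_\xi|\le C$ for $s'=s$ and $s'=2s$. So $\phi(\lambda)=\lambda^{-1}\ln\mathbb Ee^{\lambda N(M-E_\xi)}$ satisfies $|\phi(s)|,|\phi(2s)|\le K/s$, with $K\lesssim n^{1/4}$. By Chen's theorem (Appendix A), $\phi$ is convex on $\mathbb R$. Hence $\phi(-\lambda)\ge-3K/s-2K\lambda/s^2$ for $\lambda>0$. Apply Markov's inequality with $\lambda=s\sqrt{T/K}$. ∎

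**Chains of ancestors.** Let $t_1<t_2<\dots$ be an arithmetic progression with step in $[1/2,1]$ and first term in $[\bar t,\bar t+1]$. Here $\bar t$ is a large constant. Consider the squared radii

$$q_0=0,\qquad q_j=q_*t_j^{1.9/(r-2)}\le1.$$

Put $Y_0=0$, $Y_j=Y(q_j)$ and $\omega=1.9(r-3)/(r-2)$. Then $n(q_j)\asymp j^{5.7}$ and $z_*(q_j)\asymp j^\omega/\sigma$.

For a given $k$, let $m_k$ maximise $h$ on $|m|^2=q_k$. For $j=k-1,\dots,1$, let the ancestor $m_j$ maximise $h$ on the sphere

$$\mathcal B_j=\{m:\ |m|^2=q_j,\ \ m\cdot m_l=q_j\text{ for }j<l\le k\}.$$

Let $\mathcal V$ be the span of $m_1,\dots,m_k$, and put

$$B_k(\delta)=\max_{w\perp\mathcal V,\ |w|^2=\delta}\big[h(m_k+w)-h(m_k)-w\cdot\nabla h(m_k)\big].$$

Since $\nabla h(m_k)$ is radial, $M(q_k+\delta)\ge M(q_k)+B_k(\delta)$. Let $B_k^0(\delta)$ be the same maximum for deterministic points with $m_j\cdot m_l=q_{j\wedge l}$.

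**Proposition 2.** *For each $k$ there are numbers $0=z_0<z_1<\dots<z_k$, with $z_j\asymp j^\omega/\sigma$ and $z_j-z_{j-1}\asymp z_j/j$, such that*

$$S_k=\sum_{j=0}^{k-1}(z_{j+1}-z_j)(Y_k-Y_j)$$

*satisfies, for all $\delta>0$ and $b\in\mathbb R$,*

$$\ln\mathbb Ee^{S_k}\lesssim k^{1.7}, \tag{8}$$

$$\mathbb E\big[e^{S_k};\,B_k(\delta)<b\big]\le e^{k^2(\ln N)^C}\,\mathbb P\big(B^0_k(\delta)<b\big)^{1/4}. \tag{9}$$

**Elimination of the modes far from the edge.**

**Proposition 3.** *Let $\ell$ be large. Let $U$ be a centred Gaussian field with covariance $u(y\cdot y')$, where $u$ is a polynomial of degree at most $P$ with nonnegative coefficients and $c\le u'(1),u''(1)\le\ell$. Let $\alpha_1\le\dots\le\alpha_N$ be deterministic, with $\alpha_i\ge i^{2/3}-\ell$ and $\alpha_{17}\le\ell$. Let $\mathcal M_m$ be the maximum of $U(y)-\frac12\sum_i\alpha_iy_i^2$ on the unit sphere of $\mathbb R^m$. If $\ell^{100}\le m\le N$, then with probability at least $1-e^{-m^{1/20}}$,*

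$$\Big|\mathcal M_N-\mathcal M_m-\frac{u'(1)}2\sum_{m<i\le N}\frac1{\alpha_i}\Big|\le m^{-1/20}.$$

### B. Reduction to a small sphere

**Proposition 4.** *Let $r\ge13$, $q\le1/2$ and $n(q)\ge C$. With probability at least $1-e^{-n(q)^{0.29}}$,*

$$|Y(1)-Y(q)|\lesssim\sigma\,n(q)^{-1/400}.$$

*Proof.* Choose the progression so that both $q$ and $1$ are among the $q_j$, and write $q=q_K$. Put

$$T_j=j^2(\ln N)^{C'}+K^{1.7},\qquad e_j=(\ln N)^C\sigma\,j^{0.7125-\omega}\sqrt{T_j},\qquad e_0=e_1,$$

where $C'$ is chosen after $C$. Since $r\ge13$, we have $\omega\ge19/11>1.7125$. Hence $e_{2j}\le2^{-c}e_j$ for $j\ge1$.

For $\delta\le q_k$, the field defining $B_k^0(\delta)$ is $\delta a(q_k)$ times a field on a unit sphere with $\xi''(t)=a(q_k+\delta t)^2/a(q_k)^2$ and no linear term. This $\xi$ satisfies the hypotheses of the Corollary with $\epsilon=\delta q_k^{r-3}$. The loss of $k+1$ dimensions costs $O(k)$ in extensive energy. As $n(q_k)^{1/8}\asymp k^{0.7125}$, we get

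$$\mathbb P\Big(NB_k^0(\delta)<N\int_{q_k}^{q_k+\delta}a-e_k\Big)\le e^{-T_k}.$$

The Corollary also applies to the original field at $q_1$, where $n\le C$. It gives $\mathbb P(Y_1<-e_0)\le e^{-T_1}$.

By (8), (9) and a union bound, the following hold with the required probability:

- (a) $Y_1\ge Y_0-e_0$.
- (b) For every $k$, either $S_k<-T_k/8$, or $Y_l\ge Y_k-e_k$ for all $k<l\le2k$.
- (c) $S_k\lesssim k^{1.7}$ for every $k\ge K$.

We show by induction that the second alternative in (b) always holds. Suppose it holds below $k$. Repeated doubling of the index gives $Y_k\ge Y_j-Ce_j$ for all $j<k$. Therefore

$$S_k\ge-C\sum_{j<k}(z_{j+1}-z_j)e_j\ge-C(\ln N)^Ck^{0.7125}\sqrt{T_k}\ge-T_k/8,$$

which completes the induction. Thus $Y_l\ge Y_j-Ce_j$ whenever $j<l$. In particular $Y(1)\ge Y(q)-Ce_K$.

For the opposite bound take $K\le k<l\le2k$, and use the numbers $z_j$ belonging to $S_l$. The inequalities just proved give

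$$S_l\ge z_{k+1}(Y_l-Y_k)-C\sum_{j<l}(z_{j+1}-z_j)e_j.$$

By (c), $Y_l-Y_k\lesssim\sigma k^{1.7125-\omega}$. Summing over dyadic $k$, we obtain $|Y(1)-Y(q)|\lesssim\sigma K^{1.7125-\omega}$. Finally, $(\omega-1.7125)/5.7>1/400$. ∎

### C. The edge limit

We prove parts 1 and 2. The quadratic part of $h$ is $\frac12x^TJx$, with $J$ a GOE matrix. The rest of $h$ is independent of $J$ and rotation invariant, so we may take $J$ diagonal. For $x=\sqrt{q_*}\,y$ and $|y|^2=L$,

$$\frac N\sigma h(x)=N^{2/3}L-\frac12\sum_i\alpha_i^{(N)}y_i^2+U_N(y),\qquad\alpha^{(N)}_i=N^{2/3}(2-\lambda_i).$$

The field $U_N$ has covariance $u_N(t)=u(t)+\sum_{p>r}g_pq_*^{p-r}t^p$. Since $a(q_*t)^2=1+N^{-1/3}u_N''(t)$,

$$\frac N\sigma\Big(\frac\Gamma2+\int_0^{Lq_*}a\Big)=N^{2/3}L+\frac{N^{1/3}}2u_N'(L)-\frac18\int_0^L(u_N'')^2+O(N^{-1/3}L^C).$$

Let $c_0=\min(10^{-4},1/(6r))$, and let $c_1>0$ be much smaller. Take $N^{c_0}/4\le m\le N^{c_0}$ and $1\le L\le N^{c_1}$.

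Use (A1) and (A2) with $T=N^{c_1}$. Outside probability $e^{-N^c}$, after rescaling to the unit sphere, the hypotheses of Proposition 3 hold with $\ell=N^{Cc_1}$. On the same event,

$$\sum_{i>m}1/\alpha_i^{(N)}=N^{1/3}-c_m+O(Tm^{-2/3}+mN^{-2/3}).$$

Proposition 3 reduces the maximum to $m$ modes, and the two terms $N^{1/3}u_N'(L)/2$ cancel.

On these modes, (A3) replaces $\alpha_i^{(N)}$ by $\alpha_i$ at a cost $O(LN^{-1/24})$. Removing the terms of degree greater than $r$ costs at most $CL^C\sqrt{mq_*}$, outside probability $e^{-m}$. We obtain a coupling in which

$$\mathbb P\big(|Y(Lq_*)/\sigma-X_{L,m}|>N^{-c}\big)\le e^{-N^c}. \tag{10}$$

Apply (10) to $m$ and to $m'\in[m,2m]$, with the same $N$. For $m\ge CL^C$ it gives

$$\mathbb P\big(|X_{L,m}-X_{L,m'}|>m^{-c}\big)\le e^{-m^c}.$$

By Borel–Cantelli, $X_L$ exists almost surely. Summing over dyadic $m$ shows that (10) holds with $X_L$ in place of $X_{L,m}$.

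For $N^{c_1}/4\le L\le N^{c_1}$, Proposition 4 now gives

$$\mathbb P\big(|X^{(N)}-X_L|>N^{-c}\big)\le e^{-N^c}.$$

Comparing $L$ with $L'\in[L,2L]$ in the same way shows that $X_L$ is Cauchy in probability. Summing over dyadic $L$ proves parts 1 and 2.

### D. The tail and the density

Given a large $x$, let $N=\lceil x^C\rceil$ with $C$ large. Choose $q$ so that $n(q)^{0.27}=x^\eta$. By part 2 and Proposition 4, $|X-Y(q)/\sigma|\le1$ outside probability $2e^{-x^{1.07\eta}}$. It therefore suffices to find the tail of $Y(q)/\sigma$ near $x$.

Apply Proposition 1 at squared radius $q$, with $\epsilon=q^{r-2}$. It computes $\ln\mathbb Ee^{\lambda Y(q)/\sigma}$ for $\lambda\asymp x^{\eta-1}$, with error $o(x^\eta)$. In the original units, the variational problem is on $[0,q]$, with $z\ge s=\lambda/\sigma$.

Its minimiser is the one found in [1]. Take $\hat z=1/a$ on $[\bar q,q]$, and take $\hat z$ linear with slope $-s$ on $[0,\bar q]$, where

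$$s=\frac1{a(\bar q)}\Big(\frac{f''(\bar q)}{f'(\bar q)}-\frac1{\bar q}\Big).$$

With $\bar q=\bar Lq_*$ this reads $\lambda\sim g_rr(r-2)\bar L^{r-3}$. So $\bar q<q$ and $s<z_*(\bar q)$, and $\hat z$ is admissible.

To check optimality, put $G(t)=f'(t)-\int_0^t\hat z^{-2}$. It vanishes on $[\bar q,q]$. On $[0,\bar q]$, the derivative $G'$ has the sign of $\hat z-1/a$, a convex function that vanishes at $\bar q$. So $G$ first increases and then decreases. Since $G(0)\ge0$, we have $G\ge0$. The first variation $\frac12\int G\,\delta z$ is then nonnegative in every admissible direction, and the functional is convex.

Evaluating (6) gives

$$\ln\mathbb Ee^{\lambda Y(q)/\sigma}\sim\lambda\,\frac{g_r^2\,r(r-2)^2(r-3)^2}{12(2r-3)}\,\bar L^{2r-3}.$$

The right side is asymptotically a constant times $\lambda^{\eta/(\eta-1)}$, and its Legendre transform is $I_rx^\eta$. The Gärtner–Ellis theorem on the half-line proves part 4.

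By Lemma A below, $M(1)$ has a log-concave law. The limit $X$ is nondegenerate by part 4. On the line, a nondegenerate weak limit of log-concave laws has a log-concave density, and the densities converge in an exponentially weighted $L^1$ norm [19]. This proves part 3. ∎

## IV. Discussion and conclusion

For the models considered here, the fluctuation of the ground-state energy is generated at overlaps of order $q_*$. At that scale the interaction of degree $r$ competes with the level spacing at the GOE edge. Larger scales add a deterministic amount, up to a negligible error. This explains why the higher coefficients $g_p$ do not affect the limit law.

The condition $r\ge13$ comes from the inequality $\omega>1.7125$ in Proposition 4. We expect the theorem to hold for all $r\ge4$, but our error bounds do not reach that range. The case $r=3$, the sharp tail on the side of high energies, and positive temperature are not treated here.

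## Appendix A: Tools

Symbols introduced in an appendix are local to it, except for $\Psi$ below.

### 1. Known results

Let $\lambda_1\ge\dots\ge\lambda_N$ be the GOE eigenvalues, and let $\rho_{\rm sc}$ be the semicircle law on $[-2,2]$.

*Counting function.* For $T\ge(\ln N)^C$,

$$\mathbb P\Big(\sup_t\big|\#\{i:\lambda_i>t\}-N\rho_{\rm sc}(t,\infty)\big|>CT\Big)\le e^{-T}. \tag{A1}$$

For the GUE this is Bernstein's inequality for the counting function [20, Eq. (9)], whose variance is at most polylogarithmic [21]. It passes to the GOE by the interlacing identity of [22].

*Largest eigenvalue* [23]. For $0<x\le1$,

$$\mathbb P(\lambda_1\ge2+x)\le Ce^{-cNx^{3/2}},\qquad\mathbb P(\lambda_1\le2-x)\le Ce^{-cN^2x^3}. \tag{A2}$$

For $x>1$, the second bound holds with $x^2$ in place of $x^3$, by the Gaussian tail of the trace.

*Coupling* (Zhong [24, Theorem 1.5]). Fix $0<c_0\le10^{-4}$ and let $k=\lfloor N^{c_0}\rfloor$. There is a coupling in which, with probability at least $1-Ce^{-ck^3}$,

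$$\max_{i\le k}|N^{2/3}(2-\lambda_i)-\alpha_i|\le CN^{-1/24}. \tag{A3}$$

*Gaussian convexity* (Chen [25, Theorem 1]). If $F$ is a convex function of a Gaussian vector and has all exponential moments, then $\lambda^{-1}\ln\mathbb Ee^{\lambda F}$ is convex on $\mathbb R$.

We also use the Kac–Rice formula [26] and two facts from [27]. Marginals of log-concave measures are log-concave (Prékopa). Reweighting a Gaussian measure by a log-concave function does not increase the variance of a linear functional (Brascamp–Lieb).

We write $\det_+$ for the determinant of a positive definite matrix, and set it to zero on other matrices. For $x\ge2$ put

$$\Psi(x)=\int\ln(x-\lambda)\,\rho_{\rm sc}(d\lambda)=\min_{y\ge1}\big[\ln y+\tfrac12(x-y)^2\big].$$

For $x<2$ put $\Psi(x)=(x-1)^2/2$, which is the value of the bracket at $y=1$.

### 2. Two lemmas

**Lemma A.** *Consider a rotation-invariant polynomial Gaussian field on a sphere, with nondegenerate gradient, possibly together with further jointly Gaussian variables. Reweight the law by an invariant log-concave function. Suppose that the number of global maximisers is almost surely a finite constant. Then the law seen from a maximiser is a log-concave reweighting of the Gaussian law conditioned on a vanishing gradient at that point.*

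*Proof.* By Kac–Rice and invariance, we may fix the maximiser at a given point. The additional weight is $\det_+(-\mathrm{Hess})$ times the indicator that this point is a global maximum. The first factor is log-concave in the field. The second is the indicator of a convex set. ∎

The next lemma rests on the Grassmann representation of characteristic polynomials [28].

**Lemma B.** *Let $W_1,\dots,W_p$ be centred jointly Gaussian symmetric matrices with*

$$\mathbb EW_{j,ab}W_{l,cd}=t_{jl}(\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}),\qquad t_{jl}>0.$$

*Let $A_j$ be positive diagonal matrices with $K_{jl}=t_{jl}\operatorname{tr}(A_j^{-1}A_l^{-1})<1$ for all $j,l$. For real $x_j$,*

$$\Big|\mathbb E\prod_j\det(A_j+x_j-W_j)\Big|\le\prod_j\frac{e^{x_j^2/2t_{jj}}\det A_j}{(1-K_{jj})^{1/2}}\ \prod_{j<l}(1-K_{jl})^{-2}.$$

*Proof.* Write each determinant as a Berezin integral over $\bar\psi_j,\psi_j$. Averaging over the matrices produces the quartic term

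$$-\tfrac12\sum_jt_{jj}(\bar\psi_j\psi_j)^2-\sum_{j<l}t_{jl}\big[(\bar\psi_j\bar\psi_l)(\psi_j\psi_l)+(\bar\psi_j\psi_l)(\bar\psi_l\psi_j)\big].$$

Linearise it with independent Gaussian variables: real $s_j$ of variance $t_{jj}$, and complex $b_{jl},b'_{jl}$ of mean square $t_{jl}$.

The Berezin integral becomes a product over the matrix index $a$ of $2p\times2p$ Pfaffians. Their entries are $A_{j,a}+x_j+is_j$, and $i$ times $b_{jl}$, $b'_{jl}$ and their conjugates. Shift $s_j\to s_j+ix_j$, which costs a factor $e^{x_j^2/2t_{jj}}$ in modulus.

Rescale the generators with label $j$ by $A_{j,a}^{-1/2}$, and use $|\mathrm{Pf}\,Z|^4=\det Z^*Z\le e^{\operatorname{tr}Z^*Z-2p}$. Each Pfaffian then has modulus at most

$$\prod_jA_{j,a}\ \exp\Big(\sum_j\frac{s_j^2}{2A_{j,a}^2}+\sum_{j<l}\frac{|b_{jl}|^2+|b'_{jl}|^2}{A_{j,a}A_{l,a}}\Big).$$

Multiply over $a$ and perform the Gaussian integrals. ∎

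## Appendix B: The cumulant generating function at finite $N$

We prove Proposition 1, writing $h$ for its field. The infimum defining $\mathcal P_s$ may be taken over step functions $z$.

### 1. A cascade integral and the upper bound

Fix $t\in[0,1)$. Let $G_q\in\mathbb R^N$, for $t\le q\le1$, have independent Gaussian increments of variance $d\xi'(q)/N$ per coordinate. Start from $\sqrt{1-t^2}\,|G_1|$. Average the increments backwards by the maps $Z\mapsto(Nz)^{-1}\ln\mathbb Ee^{NzZ}$, one for each step of $z$. Call the result $\Phi_t(G_t)$. We claim that

$$\Phi_t(G)-\frac12\int_t^1z(q)(q-t^2)\xi''(q)\,dq\le\frac12\Big[\hat z(t)|G|^2+\frac{t-t^2}{\hat z(t)}+\int_t^1\Big(\xi''\hat z+\frac1{\hat z}\Big)\Big]. \tag{B1}$$

Put $b(q)=1/\hat z(t)+\int_t^qz\xi''$. Bound $\sqrt{1-t^2}\,|G_1|$ by $|G_1|^2/(2b(1))+(1-t^2)b(1)/2$. The Gaussian integrals then give (B1) with the integrand $\xi''/b+b$ on the right.

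With $y=\hat zb$, the difference of the two integrands is

$$\xi''\hat z+1/\hat z-\xi''/b-b=(y-1-\ln y)'/z.$$

Its integral is nonnegative, because $y(t)=1$ and $1/z$ is nonincreasing. This proves (B1).

Since $\xi$ is convex, Guerra's interpolation [16, 17] bounds $(sN)^{-1}\ln\mathbb Ee^{sNM}$ by the left side of (B1) at $t=0$, $G=0$. The field is treated as an atom of $d\xi'$ at zero, on which $z=s$. The extra dimension multiplies the bound by at most $1+1/N$. Hence $\ln\mathbb Ee^{sNM}\le sN\mathcal P_s+C$.

### 2. Planting a maximum

Fix a unit vector $x$. Let $\mathbb E'$ denote expectation conditioned on the tangential gradient at $x$ being zero. Let $\mu=x\cdot\nabla h(x)$, and let $W$ be $\nabla^2h(x)$ restricted to $x^\perp$. Then $W$ is $a_1=\sqrt{\xi''(1)}$ times a GOE matrix.

For unit vectors $e\perp x$ and $0\le\theta\le\pi/2$, put

$$D(\theta,e)=\frac{h(x\cos\theta+e\sin\theta)-h(x)-\sin\theta\cos\theta\;e\cdot\nabla h(x)}{\sin^2\theta},\qquad D_\theta=\max_eD(\theta,e).$$

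The function $D(\theta,e)$ is smooth up to $\theta=0$. The quadratic part of $h$ contributes a term independent of $\theta$. Hence

$$\operatorname{Var}\partial_\theta D(\theta,e)\le C\epsilon/N. \tag{B2}$$

Call a point dominant if it is the strict maximum of $h$ on the closed hemisphere centred at it. Two dominant points have negative overlap, so there are at most $N+2$ of them. Kac–Rice gives

$$(N+2)\,\mathbb Ee^{sNM}\ge c\,e^{N/2}\xi'(1)^{-N/2}\,\mathbb E'\big[e^{sNh(x)}\det\nolimits_+(\mu-W);\ \max_\theta D_\theta<0\big].$$

The value $h(tx+w)$ depends on $W$ through the term $\xi''(t)\,w^TWw/(2\xi''(1))$, and the rest is independent of $W$. Given everything except the ordered eigenvalues of $W$, the determinant and the indicator are therefore both decreasing in those eigenvalues.

The density of the ordered eigenvalues is log-supermodular. By the FKG inequality [29], replacing the determinant by its mean at fixed $\mu$ can only decrease the right side.

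Also $\mathbb P(\lambda_1\le2-1/N)\ge c$, by [7]. Together with (A1), this gives

$$\mathbb E\det\nolimits_+(\mu-W)\ge a_1^N\,e^{N\Psi(\mu/a_1)-(\ln N)^C}\qquad\text{for }\mu\ge2a_1.$$

### 3. From constraints to exponential weights

Let $k=\lceil n^{1/4}\rceil$. Cover $[0,\pi/2]$ by $I_0=[0,1/N]$ and $O(k\ln N)$ closed intervals $I_j$ with $|I_j|\le(\min I_j)/k$. Put $Z_j=\max_{I_j}D_\theta$ and

$$F(\mathbf b,m)=N^{-1}\ln\mathbb E'\big[e^{sNh(x)};\ Z_j<b_j\text{ for all }j,\ \mu>m\big].$$

By Prékopa's theorem, $F$ is concave. It satisfies $F\le C-cm_+^2$.

Adding $B(x\cdot y)^2$ to $h(y)$ lowers each $Z_j$ by $B$ and raises $\mu$ by $2B$. This shift has squared Cameron–Martin norm at most $2NB^2$. So $F$ is bounded below when its arguments are bounded.

Let $y\ge2$ maximise $\Psi(y)+F(0,a_1y)$, and note that $y\le C$. Choose a supergradient $((\lambda_j),-\chi)$ of $F$ at $(0,a_1y)$ such that $\chi a_1=\Psi'(y)$ if $y>2$, and $\chi a_1\ge1$ if $y=2$. The bounds on $F$ give $\lambda_j\ge0$ and $\sum_j\lambda_j+\chi\le C$. In both cases

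$$\Psi(y)-\chi a_1y\ge-\ln(\chi a_1)-1-(\chi a_1)^2/2.$$

Divide the region $|Z_j|,|\mu|\le N$ into cubes of side $1/N$. The rest is negligible by Gaussian concentration. The supergradient inequality on each cube gives

$$\mathbb E'e^{N(sh(x)+\chi\mu-\sum_j\lambda_jZ_j)}\le e^{Ck\ln^2N}\,e^{N(F(0,a_1y)+\chi a_1y)}.$$

Combining these bounds,

$$\ln\mathbb Ee^{sNM}\ge NA_0+\ln\mathbb E'e^{N(sh(x)+\chi\mu-\sum_j\lambda_jZ_j)}-k(\ln N)^C, \tag{B3}$$

where $A_0=-\frac12-\frac12\ln\xi'(1)-\ln\chi-\frac12\chi^2\xi''(1)$.

Now consider measures $\lambda=\sum_j\lambda_j\pi_j$, where $\pi_j$ is a probability measure on $I_j$. Choose one that minimises

$$\Lambda=\ln\mathbb E'e^{N(sh(x)+\chi\mu-\int D_\theta\,d\lambda)},$$

and let $\langle\cdot\rangle$ be the corresponding tilted expectation. By minimality, whenever $\lambda_j>0$, the measure $\pi_j$ is carried by the maximisers of $\langle D_\theta\rangle$ in $I_j$.

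For $0<\theta<\pi/2$ the maximising direction $e_\theta$ is almost surely unique, since some $\gamma_p$ is positive. So $D_\theta'=\partial_\theta D(\theta,e_\theta)$. The tilt is log-concave and invariant under rotations fixing $x$. By Lemma A, Brascamp–Lieb and (B2), the tilted variance of $D'_\theta$ is at most $C\epsilon/N$. Integrating over $I_j$ gives

$$\langle Z_j\rangle\le\max_{I_j}\langle D_\theta\rangle+C|I_j|\sqrt{\epsilon/N}.$$

Jensen's inequality now turns (B3) into

$$\ln\mathbb Ee^{sNM}\ge NA_0+\Lambda-k(\ln N)^C-\frac{C\sqrt{N\epsilon}}k\int\theta\,d\lambda. \tag{B4}$$

By approximation, we may assume that $\lambda$ consists of finitely many atoms $\theta_1,\dots,\theta_p$ in $(0,\pi/2)$. Put $t_i=\cos\theta_i$, in increasing order, and

$$\zeta_i=\frac{\lambda\{\theta_i\}}{1-t_i^2},\qquad z=s+\sum_i\zeta_i\mathbf 1_{[t_i,1]},\qquad\hat z(t)=\chi+\int_t^1z,\qquad\hat z_i=\hat z(t_i).$$

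Then $\hat z\le C$. We next show that $A_0+\Lambda/N\ge s\mathcal P(\hat z)$.

### 4. Interpolation with negative exponents

Under $\mathbb E'$, the restriction of $h$ to the line $\mathbb Rx$ is independent of the fields $\tilde h_i(w)=h(t_ix+w)-h(t_ix)$, where $w\perp x$ and $|w|^2=1-t_i^2$. The line contributes to $\Lambda/N$ the amount

$$\begin{aligned}A_1={}&\tfrac12z(1)^2\xi(1)+z(1)\chi\xi'(1)+\tfrac12\chi^2\big(\xi'(1)+\xi''(1)\big)\\&-\sum_i\zeta_i\big(z(1)\xi(t_i)+\chi t_i\xi'(t_i)\big)+\tfrac12\sum_{i,j}\zeta_i\zeta_j\xi(t_it_j).\end{aligned}$$

The remaining contribution is $A_2=N^{-1}\ln\mathbb E'e^{-N\sum_i\zeta_i\max\tilde h_i}$. The fields $\tilde h_i$ have covariances $\xi_{ij}(w\cdot w')/N$, where

$$\xi_{ij}(R)=\xi(t_it_j+R)-\xi(t_it_j)-R\,\xi'(t_i)\xi'(t_j)/\xi'(1).$$

Each $\xi_{ij}$ is convex. Put

$$\rho_{ij}=t_i\wedge t_j-t_it_j,\qquad\Xi_{ij}=\xi'_{ij}(\rho_{ij}),\qquad\Theta_{ij}=\rho_{ij}\Xi_{ij}-\xi_{ij}(\rho_{ij}).$$

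The matrices $\rho$ and $\Xi$ are Brownian-bridge covariances. The matrix $\Theta$ is positive semidefinite by Taylor expansion and Schur's product theorem.

Attach to each $i$ an independent Ruelle cascade, whose parameters are the values of $z/\beta$ on $[t_i,1]$. Give two leaves the overlap $\varrho=\rho_{ij}$ if they lie in different cascades. Give them the overlap $\varrho=q-t_i^2$ if they split at level $q$ of cascade $i$.

On the leaves take Gaussian fields $G\in\mathbb R^N$ and $\Upsilon\in\mathbb R$, with covariances $\xi'_{ij}(\varrho)/N$ and $(\varrho\xi'_{ij}(\varrho)-\xi_{ij}(\varrho))/N$. Let $F_i(\tau)$ be $(N\beta)^{-1}$ times the log-partition function of

$$\sqrt\tau\,(\tilde h_i+\Upsilon)+\sqrt{1-\tau}\;G\cdot w$$

at inverse temperature $N\beta$. Average it over the cascade and over the Gaussian variables below the root.

Gaussian integration by parts writes the derivative of $\mathbb Ee^{-N\sum_i\zeta_iF_i(\tau)}$ as a combination of the quantities

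$$\xi_{ij}(w\cdot w')-\xi_{ij}(\varrho)-(w\cdot w'-\varrho)\,\xi'_{ij}(\varrho)\ge0.$$

Because all the exponents are negative, every two-replica term has a nonnegative weight. The one-replica term vanishes. So the expectation increases with $\tau$. Letting $\beta\to\infty$ and using (B1), we obtain

$$2A_2\ge-\sum_{i,j}\zeta_i\zeta_j\Theta_{ij}-\ln\det(1+\Xi\Delta)-\sum_i\frac{\zeta_i\rho_{ii}}{\hat z_i}-\int_0^1(z-s)\Big(\xi''\hat z+\frac1{\hat z}\Big), \tag{B5}$$

where $\Delta=\operatorname{diag}(\zeta_i\hat z_i)$.

Set $t_{p+1}=1$ and define two $(p+1)\times(p+1)$ matrices:

$$\mathcal A=\big(\xi'(t_i\wedge t_j)\big)+\operatorname{diag}(\Delta^{-1},0),\qquad\mathcal C=\begin{pmatrix}\Delta-(\zeta_i\rho_{ij}\zeta_j)&-\chi(\zeta_it_i)\\-\chi(\zeta_jt_j)^T&\chi^2+z(1)\chi\end{pmatrix}.$$

Then $\xi'(1)\det(1+\Xi\Delta)=\det\Delta\,\det\mathcal A$. We claim that $\mathcal C$ is positive definite and that

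$$\det\mathcal C=\chi\,\hat z(0)\det\Delta.$$

Divide row $i$ by $\zeta_i$, and divide the last row and the last column by $\chi$. Subtract $(1-t_j)\zeta_j$ times the last column from column $j$. The upper left block becomes the triangular matrix $\hat z_i\delta_{ij}+(t_i-t_j)_+\zeta_j$.

Its Schur complement is $(\chi\varphi'(1)+z(1)\varphi(1))/\chi$, where

$$\varphi(t)=t-\sum_j(t-t_j)_+\,\zeta_j\varphi(t_j)/\hat z_j.$$

The function $\hat z\varphi'+z\varphi$ is constant and equals $\hat z(0)$. This gives the determinant. The upper left block of $\mathcal C$ is strictly diagonally dominant, since

$$\hat z_i=(1-t_i)\hat z(0)+t_i\chi+\sum_j\rho_{ij}\zeta_j.$$

The claim follows.

Insert $\ln\det\mathcal A\le\operatorname{tr}(\mathcal C\mathcal A)-(p+1)-\ln\det\mathcal C$ into (B5), and add $A_0+A_1$. The terms containing $\rho_{ij}$ and $\xi(t_it_j)$ cancel, leaving

$$\begin{aligned}2(A_0+A_1+A_2)\ge{}&\int z^2\xi'+z(1)\chi\xi'(1)-\sum_i\zeta_i\hat z_i\xi'(t_i)\\&+\ln\frac{\hat z(0)}\chi-\int(z-s)\Big(\xi''\hat z+\frac1{\hat z}\Big).\end{aligned}$$

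By integration by parts, the first line equals $s\gamma\hat z(0)+\int z\hat z\xi''$. The logarithm equals $\int z/\hat z$. So the right side is $2s\mathcal P(\hat z)$, as required.

### 5. The error term

Let $R=\|\hat z-1\|_{L^2}$. Since $\hat z$ is concave and decreasing, $|\hat z(0)-1|\le CR$. Apply Cauchy–Schwarz on $[0,1-N^{-2}]$ to get

$$\int\theta\,d\lambda\le C\sum_i\zeta_i(1-t_i)^{3/2}\le C\int_0^1\frac{\hat z(0)-\hat z(t)}{\sqrt{1-t}}\,dt\lesssim R+\frac1N.$$

So (B4) gives

$$\ln\mathbb Ee^{sNM}\ge sN\mathcal P(\hat z)-(\ln N)^C\big(k+R\sqrt{N\epsilon}/k\big).$$

If $R\le C\epsilon$, the error is $\lesssim n^{1/4}$. Otherwise (6), compared with the trial function $1+s(1-t)$, gives $\mathcal P(\hat z)\ge\mathcal P_s+cR^2$. Optimising over $R$ then leaves an error $\lesssim k+\epsilon/(sk^2)\lesssim n^{1/4}$. ∎

## Appendix C: Annealed count of chains of ancestors

We prove Proposition 2. Write

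$$a_j=a(q_j),\qquad\delta_j=q_j-q_{j-1}\asymp q_j/j,\qquad\epsilon_j=q_j^{r-2}=N^{-1/3}t_j^{1.9}.$$

Note that $k\le CN^{1/5.7}$.

### 1. Choice of the numbers $z_j$

Put $b_1=f'(q_1)/q_1$, and $b_j=(f'(q_j)-f'(q_{j-1}))/\delta_j$ for $j\ge2$. For $t\ge\bar t$, let $q$ and $q'$ correspond to $t$ and to $t$ minus one step. Define

$$E(t)=\ln\frac{a(q)\,a(q')\,(q-q')}{f'(q)-f'(q')}.$$

As a function of $(q,q')$ this is analytic, symmetric and zero on the diagonal. It vanishes to order $r-2$ at the origin. Hence $|E^{(p)}(t)|\le CN^{-1/3}t^{-0.1-p}$ for $p\le2$.

Define $\chi_k,\dots,\chi_0$ by

$$\chi_ka_k=e^{E(t_k)/2},\qquad\chi_{j-1}\chi_jb_j=1, \tag{C1}$$

and put $\theta_j=\chi_ja_j$ and $z_j=(\chi_{j-1}-\chi_j)/\delta_j$.

The numbers $y_j=\ln\theta_j-E(t_j)/2$ satisfy $y_k=0$ and $y_j+y_{j-1}=(E(t_j)-E(t_{j-1}))/2$. Grouping the resulting alternating sum in pairs gives $|y_j|\le C\epsilon_jt_j^{-3}$. Consequently, with constants independent of $\bar t$,

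$$z_j=\frac1{\delta_j}\int_{q_{j-1}}^{q_j}z_*+O\big(z_*(q_j)/t_j^2\big)\qquad(j\ge2).$$

Expanding (C1) at $j=1$ shows that $z_1/z_*(q_1)$ is close to $2/(r-1)$ when $\bar t$ and $N$ are large. By (2), $z_*'(q)\asymp q^{r-4}$. So for large $\bar t$ the $z_j$ have the stated properties.

Let $\hat z$ interpolate linearly between the values $\hat z(q_j)=\chi_j$. Then

$$\hat za=1+O(\epsilon_j/j^2)\ \text{ on }[q_{j-1},q_j],\qquad|\theta_j-1|\le CN^{-1/3}. \tag{C2}$$

### 2. The Kac–Rice formula

Put $m_0=0$ and

$$\mathcal S=N\sum_{j=1}^kz_j\Big[h(m_j)-h(m_{j-1})-\int_{q_{j-1}}^{q_j}a\Big]-\frac N2z_1\Gamma.$$

Since $h(m_j)\le M(q_j)$ and the $z_j$ increase, $S_k\le\mathcal S$ for the chain of ancestors. We bound $e^{\mathcal S}$ by its sum over all chains in which each $m_j$ is a local maximum on $\mathcal B_j$. The stationarity equation for $m_j$ involves only $m_j,\dots,m_k$. So the Kac–Rice Jacobian is block triangular, and its diagonal blocks are the Hessians on the spheres $\mathcal B_j$.

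*Geometry.* By invariance, fix the chain. Let $d=N-k$ and $\Delta_j=m_j-m_{j-1}$. The sphere $\mathcal B_j$ has dimension $d_j=d+j-1$. Its squared radius is $\rho_j=q_j\delta_{j+1}/q_{j+1}$ for $j<k$, and $\rho_k=q_k$. The vectors

$$e_i=\rho_{i-1}^{-1/2}\Big(\frac{q_{i-1}}{q_i}m_i-m_{i-1}\Big),\qquad2\le i\le k,$$

are orthonormal. The tangent space of $\mathcal B_j$ at $m_j$ is $\mathcal V^\perp\oplus\operatorname{span}(e_2,\dots,e_j)$. At a stationary chain, the Lagrange multiplier on $\mathcal B_j$ is

$$\mu_j=\nabla h(m_j)\cdot(\Delta_j/\delta_j-\Delta_{j+1}/\delta_{j+1}),$$

with the last term omitted for $j=k$. For $j<k$ it also equals $-\rho_j^{-1/2}\partial_{e_{j+1}}h(m_j)$. Let $\mathcal D_j$ be $\det_+(\mu_j-\nabla^2h(m_j))$ on the tangent space.

*Volume and density.* The parts of $h$ of degree $0,1,2,\dots$ in the $\mathcal V^\perp$ variables are independent. Each $\mathcal V^\perp$ component of $\nabla h(m_j)$ is a Gaussian random walk in $j$, of variance $f'(q_j)/N$. For each $i$, the same is true of $\partial_{e_i}h(m_j)$, $j\ge i$. All these walks are independent.

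We have $\prod_{j\ge i}\rho_j=q_i\prod_{j>i}\delta_j$. So the volume of the set of chains, times the density of the constraints at zero, is at most

$$N^{Ck}\prod_je^{N/2}\,b_j^{-d_j/2}. \tag{C3}$$

*The Gaussian factor.* Let $m(s)$ be the piecewise linear path with $m(q_j)=m_j$, and let $\varphi(s)=h(m(s))$. Integration by parts gives

$$\mathcal L:=\sum_jz_j\big(h(m_j)-h(m_{j-1})\big)+\sum_j\chi_j\mu_j=\chi_0\varphi'(0)+\sum_j\int_{q_{j-1}}^{q_j}\hat z\varphi''.$$

The terms on the right are independent. The $j$-th integral has variance

$$N^{-1}\Big(z_j\int_{q_{j-1}}^{q_j}\hat za^2+\frac{\chi_{j-1}\chi_j}{\delta_j}\int_{q_{j-1}}^{q_j}a^2+\theta_j^2\Big).$$

By (C1), therefore,

$$N\operatorname{Var}\mathcal L=z_1\chi_0\Gamma+\sum_j\Big(z_j\int_{q_{j-1}}^{q_j}\hat za^2+1+\theta_j^2\Big). \tag{C4}$$

Define a measure and a weight by

$$\mathbb Q[\,\cdot\,]=\frac{\mathbb E[\,\cdot\ e^{N\mathcal L}\mid\text{stationarity}]}{\mathbb Ee^{N\mathcal L}},\qquad\Pi=\prod_j\frac{e^{-N\chi_j\mu_j}\,\mathcal D_j}{a_j^{d_j}\,e^{N(1/2-2\theta_j)}}.$$

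Combine (C3) and (C4), using $\ln(a_j^2/b_j)=2\ln\theta_j+z_j\int_{q_{j-1}}^{q_j}1/\hat z$. For any rotation-covariant event $\mathcal A$ attached to the chain, this gives

$$\mathbb E[e^{\mathcal S};\mathcal A]\le e^{\mathcal R}\,\mathbb Q[\Pi;\mathcal A],$$

where

$$\mathcal R=Ck\ln N+\frac N2z_1\Gamma(\chi_0-1)+\frac N2\sum_j\Big[z_j\int_{q_{j-1}}^{q_j}\frac{(\hat za-1)^2}{\hat z}+2\ln\theta_j+3-4\theta_j+\theta_j^2\Big].$$

The terms in $\theta_j$ add up to $O(|\theta_j-1|^3)$. By (C2),

$$\mathcal R\le Ck\ln N+CN\sum_j\epsilon_j^3j^{-5}\lesssim k^{1.7}.$$

Conditioning reduces Gaussian variances. So for every linear functional $\mathcal F$ of $h|_{\mathcal V}$,

$$\mathbb Q[e^{\mathcal F(h)}]\le e^{\mathcal F(\bar h)+\frac12\operatorname{Var}\mathcal F(h)},\qquad\bar h(y)=\chi_0\Gamma\phi'(0)+\int_0^{q_k}\hat z\,f''(\phi)\,\phi'^2, \tag{C5}$$

where $\phi(s)=y\cdot m(s)$. In particular $\mathbb Q$ has mass at most one.

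### 3. A rough bound on the determinants

Let $W_j$ be $\nabla^2h(m_j)$ restricted to $\mathcal V^\perp$, and put $D_j=\det(\mu_j-W_j)$. Let $w_{ij}$ be the projection of $\nabla^2h(m_j)e_i$ on $\mathcal V^\perp$. For a function $F$ on $\mathcal V$ and $2\le i\le j$, put

$$\zeta_{ij}(F)=\partial_{e_i}^2F(m_j)-\rho_{i-1}^{-1/2}\Big[\frac{q_{i-1}}{q_i}\partial_{e_i}F(m_i)-\partial_{e_i}F(m_{i-1})\Big].$$

This functional vanishes on quadratic forms. Hence $\operatorname{Var}\zeta_{ij}(h)\le C\epsilon_k/N$. At a stationary chain, $\partial^2_{e_i}h(m_j)=\mu_{i-1}+\zeta_{ij}(h)$.

When $\mathcal D_j>0$, Schur's formula and Hadamard's inequality give

$$\mathcal D_j\le D_j\prod_{i=2}^jS_{ij},\qquad0<S_{ij}=\mu_j-\mu_{i-1}-\zeta_{ij}(h)-w_{ij}^T(\mu_j-W_j)^{-1}w_{ij}. \tag{C6}$$

The $W_j$ are independent of $h|_{\mathcal V}$ and of the $w_{ij}$. They satisfy Lemma B with $t_{jl}=a^2_{j\wedge l}/N$. Take each matrix twice, with scalar $A_j\ge a_j$. For fixed $\mu_j$, and with $\mathcal N=\prod_ja_j^de^{N\Psi(\mu_j/a_j)}$, we obtain

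$$\Big\|\prod_jD_j\Big\|_2\le N^{Ck^2}\mathcal N,\qquad\mathbb E\prod_j|D_j|\le N^{Ck}\,\mathcal N\prod_{i<j}\Big(1-\frac{a_i}{a_j}\Big)^{-2}. \tag{C7}$$

For the second bound, first separate the even and odd indices by Cauchy–Schwarz. This produces a factor $(1-a_i/a_j)^{-4}$ for each pair of equal parity. That factor is at most $(1-a_i/a_j)^{-2}(1-a_{i+1}/a_j)^{-2}$.

Let $T=k^2(\ln N)^{C_1}$ with $C_1$ large. Put $\tau=(T/N)^{1/3}$, $\tau_0=(T/N^2)^{1/3}$ and $x_j=\mu_j/a_j-2$. The dependence of our bounds on $\mu_j$ is through $e^{N\psi_j}$, where $\psi_j=\Psi(2+x_j)-\frac12-\theta_jx_j$. By (C2),

$$N\psi_j\le\begin{cases}C-cN\min(x_j,x_j^{3/2}),&x_j\ge0,\\ CN^{2/3}|x_j|+Nx_j^2/2,&x_j\le0.\end{cases}$$

Let $\pi$ be the probability, at fixed $\mu_j$, that all the matrices $\mu_j-W_j$ are positive definite. Apply (A2) to the most negative $x_j$. We find two cases:

- If all $x_j$ lie in $[-\tau_0,\tau^2]$, then $N\sum_j\psi_j\le CkT^{1/3}$.
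- Otherwise, $\pi^{1/4}e^{N\sum_j\psi_j}\le e^{-cT}$.

In (C6), bound $S_{ij}$ by $|\mu_j|+|\mu_{i-1}|+|\zeta_{ij}(h)|$. By (C5), the product of these bounds has second moment at most $N^{Ck^2}$. The first bound in (C7) and Hölder's inequality now give, for every event $\mathcal A$,

$$\mathbb Q[\Pi;\mathcal A]\le N^{Ck^2}e^{CkT^{1/3}}\,\mathbb Q[\mathcal A]^{1/4}. \tag{C8}$$

The variable $B_k^0(\delta)$ depends only on the part of $h$ of degree at least two in the $\mathcal V^\perp$ variables. The measure $\mathbb Q$ does not alter that part. So (C8) proves (9).

The prefactor in (C8) is $e^{o(T)}$. In proving (8), we may therefore discard events of $\mathbb Q$-measure $e^{-cT}$. We may also assume that all $x_j\in[-\tau_0,\tau^2]$.

### 4. Cancellation of the terms of order $k^2$

The last product in (C7) is at least $e^{ck^2}$ for $k\ge2$, which is too large for (8). We show that the factors $S_{ij}$ cancel it.

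Given stationarity, the coordinates of $w_{ij}$ are independent centred Gaussians. Call their variance $\Sigma_{ij}/N$. We claim that

$$\zeta_{ij}(\bar h)+\frac{\Sigma_{ij}}{a_j}=\frac{a_j^2-a_{i-1}^2}{a_j}+O\Big(\frac{\epsilon_k^2}i\Big),\qquad\Sigma_{ij}\le C(a_j-a_{i-1}). \tag{C9}$$

*The mean.* For a bounded function $\psi$, put

$$V_\psi(y)=\psi(0)\Gamma\phi'(0)+\int\psi\,v''(\phi)\,\phi'^2.$$

Then $\zeta_{ij}(\bar h)=\zeta_{ij}(V_{\hat z})$. The profile $F(s)=e_i\cdot m(s)$ decreases linearly from $0$ to $-\sqrt{\rho_{i-1}}$ on $[0,q_{i-1}]$. It returns linearly to $0$ at $q_i$, and vanishes afterwards. Thus

$$\partial_{e_i}^2V_\psi(m_j)=\int_0^{q_i}\psi\,\big(v''''F^2+4v'''FF'+2v''F'^2\big),$$

$$\partial_{e_i}V_\psi(m_l)=\psi(0)\Gamma F'(0)+\int_0^{q_l}\psi\,\big(v'''F+2v''F'\big).$$

In $\zeta_{ij}(V_\psi)$, the two multiples of $\int_{q_{i-1}}^{q_i}\psi v''$ cancel exactly. The gradient terms from $[0,q_{i-1}]$ appear with the factor $\delta_i/q_i$. Since $|F|^2\le\delta_i$, all remaining terms are $O(\|\psi\|_\infty\epsilon_i/i)$.

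Put $Z=\zeta_{ij}(V_1)$. As $\hat z=1+O(\epsilon_k)$, we conclude that

$$Z=O(\epsilon_i/i),\qquad\zeta_{ij}(\bar h)=Z+O(\epsilon_k^2/i).$$

*The variance.* Let $G(y)$, for $y\in\mathcal V$, be one $\mathcal V^\perp$ component of $\nabla h(y)$. Write $y=\sum_lc_l(y)m_l$ and

$$R(y)=G(y)-\sum_lc_l(y)G(m_l).$$

The quadratic part of $h$ does not contribute to $R$. Moreover $V_1(y)=\sum_lc_l(y)\big(\Gamma+v'(y\cdot m_l)\big)$. Hence

$$N\,\mathbb ER(y)^2=\Gamma+v'(|y|^2)-2V_1(y)+\text{a quadratic form in }y.$$

Apply $\zeta_{ij}$ to both sides. Since $R$ vanishes at every $m_l$, the variable $R_{ij}=\partial_{e_i}R(m_j)$ satisfies

$$N\,\mathbb ER_{ij}^2=a_j^2-a_{i-1}^2-Z.$$

In particular $N\,\mathbb ER_{ii}^2=O(\epsilon_i/i)$.

Given stationarity, $R_{ij}$ is a coordinate of $w_{ij}$. A covariance computation shows that $R_{ij}-R_{ii}$ is independent of all the $G(m_l)$. The non-quadratic part of $h$ carries a fraction $O(\epsilon_k)$ of the variance of any linear combination of the $G(m_l)$. So conditioning lowers the variance of $R_{ij}$ by at most $C\epsilon_k\,\mathbb ER_{ii}^2$. Therefore

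$$\Sigma_{ij}=a_j^2-a_{i-1}^2-Z+O(\epsilon_k\epsilon_i/i),$$

and (C9) follows.

*The resolvent.* When $x_j\le\tau^2$ and $\mu_j-W_j$ is positive definite,

$$(\mu_j-W_j)^{-1}\succeq a_j^{-1}\mathcal G_j,\qquad\mathcal G_j=\big(2+\tau^2-\min(W_j/a_j,2)\big)^{-1}.$$

By (A1) and interlacing, outside probability $e^{-T}$,

$$N^{-1}\operatorname{tr}\mathcal G_j\ge1-C\tau,\qquad N^{-1}\operatorname{tr}\mathcal G_j^2\le C/\tau.$$

A positive Gaussian quadratic form has a sub-Gaussian lower tail. So $w_{ij}^T\mathcal G_jw_{ij}\ge\Sigma_{ij}(1-C\tau)$, outside probability $e^{-T}$. By (C5), $|\zeta_{ij}(h)-\zeta_{ij}(\bar h)|\le\sqrt{T\epsilon_k/N}$, outside measure $2e^{-cT}$.

*Conclusion.* Both $\tau$ and $(T\epsilon_k/N)^{1/4}$ are $\lesssim\epsilon_k/\sqrt k$. Also

$$2a_j-2a_{i-1}-\frac{a_j^2-a_{i-1}^2}{a_j}=\frac{(a_j-a_{i-1})^2}{a_j}.$$

Outside the discarded events, (C6) and (C9) therefore give

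$$S_{ij}\le a_j\Big(1-\frac{a_{i-1}}{a_j}+(\ln N)^C\frac{\epsilon_k}{\sqrt i}\Big)^2.$$

Multiply these bounds by the second bound in (C7), and use $a_j-a_i\ge c\,\epsilon_j(j-i)/j$. The result is

$$\ln\mathbb Q[\Pi]\lesssim kT^{1/3}+\sum_{i<j\le k}\ln\Big(1+(\ln N)^C\Big(\frac kj\Big)^{1.9}\frac j{(j-i)\sqrt i}\Big).$$

The first term is $\lesssim k^{5/3}$. The pairs with $j\le k^{0.85}$ contribute $\lesssim k^{1.7}$. The other pairs contribute $\lesssim\sum_{j>k^{0.85}}(k/j)^{1.9}\sqrt j\lesssim k^{1.56}$. This proves (8). ∎

## Appendix D: Elimination of the modes far from the edge

We prove Proposition 3. Write $u'=u'(1)$ and $u''=u''(1)$, and note that $u''\le Pu'$.

Add $\ell^3$ to all the $\alpha_i$. This does not change $\mathcal M_N-\mathcal M_m$, and it changes the sum in the proposition by $O(\ell^3m^{-1/3})$. After this shift, $\alpha_i\ge i^{2/3}$, and

$$(u'+u'')\sum_i\alpha_i^{-2}\le C\ell^{-1/2} \tag{D1}$$

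is small.

We remove the modes in dyadic blocks. Let $m\le n<n'\le2n$. For $0<\theta\le1$ put

$$A=\operatorname{diag}(\alpha_1,\dots,\alpha_n,\alpha_{n+1}/\theta,\dots,\alpha_{n'}/\theta),\qquad\chi=\operatorname{tr}A^{-1}.$$

Let $y_\theta$ maximise $U(y)-\frac12y^TAy$ on the unit sphere. Differentiating the maximum in $\theta$ gives

$$\mathcal M_{n'}-\mathcal M_n-\frac{u'}2\sum_{n<i\le n'}\frac1{\alpha_i}=\frac12\int_0^1R(y_\theta)\,d\theta,\qquad R(y)=\sum_{n<i\le n'}\frac{(Ay)_i^2-u'}{\alpha_i}. \tag{D2}$$

We bound $R(y_\theta)$ by counting local maxima.

### 1. The Hessian

At a stationary point $y$ the Hessian is $-(A_\perp+\mu-W)$. Here $A_\perp$ is the compression of $A$ to $y^\perp$, and $\mu=y\cdot\nabla U-y^TAy$. The matrix $W$ is a GOE matrix with off-diagonal variance $u''$, independent of $\nabla U(y)$.

The eigenvalues $\alpha'_i$ of $A_\perp$ interlace those of $A$. Work in an eigenbasis of $A_\perp$. Let $\Lambda_j$ be the mean sum of the 16 largest eigenvalues of $W-A_\perp$, restricted to the first $j$ coordinates.

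To pass from $j$ to $j+1$, let $G$ be the projection of the new column of $W$ on the top 16-dimensional eigenspace. Put $\alpha=\alpha'_{j+1}$. In that eigenspace, replace the direction $G/|G|$ by the normalised vector proportional to $G/|G|+(|G|/\alpha)e_{j+1}$. Since $G$ is an independent isotropic Gaussian vector,

$$\Lambda_{j+1}\ge\Big(1-\frac p{16}\Big)\Lambda_j+\alpha p,\qquad p=\mathbb E\frac{|G|^2}{\alpha^2+|G|^2}.$$

We have $p\le16u''/\alpha^2$ and $\alpha p\ge16u''/\alpha-C(u'')^2/\alpha^3$. Also $\sum_{i\le j}1/\alpha_i'\le Cj^{1/3}$ and $\alpha^2\ge j^{4/3}$. Induction from $j=16$ gives

$$\Lambda_{n'-1}/16\ge u''\chi-\ell_1,\qquad\ell_1=C\ell^3\ln n.$$

Write $\mu=u''\chi+x$. By Gaussian concentration of the average of the 16 largest eigenvalues, $A_\perp+\mu-W$ is positive definite with probability at most $e^{-4(x_--\ell_1)_+^2/u''}$.

Bound the second moment of the determinant by Lemma B, with both diagonal matrices equal to $A_\perp+x_+$. Note that $\det(A_\perp+x_+)\le e^{\chi x_+}\det A$. Cauchy–Schwarz then gives

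$$\mathbb E\det\nolimits_+(A_\perp+\mu-W)\le\det A\ \exp\Big(C\ell_1^2+\frac{u''\chi^2}2+\chi x-\frac{x_-^2}{2u''}\Big). \tag{D3}$$

### 2. The count

Put $\tau=y^TAy-u'\chi$. The tangential gradient contributes to the Kac–Rice formula the density

$$(2\pi u')^{-(n'-1)/2}\exp\Big(-\frac{|Ay|^2-(y^TAy)^2}{2u'}\Big).$$

The radial derivative $y\cdot\nabla U$ has variance $u'+u''$. On multiplying the two densities by (D3), all terms containing $\chi$ cancel. Integrate over $x$. For any function $\Phi\ge0$,

$$\mathbb E\,\Phi(y_\theta)\le\frac{e^{C\ell_1^2}\det A}{(2\pi u')^{n'/2}}\int_{|y|=1}\Phi(y)\,\exp\Big(-\frac{|Ay|^2}{2u'}+\frac{\tau^2-c_2\tau_+^2}{2u'}\Big)\,dy, \tag{D4}$$

where $0<c_2<1$ depends only on $P$.

Thicken the sphere to the shell $1-n^{-2}\le|y|\le1$. This costs a factor $Cn^2$. It changes $\tau$ and $R$ by a relative amount $O(n^{-2})$ and an additive amount $O(1/n)$. The integral becomes an expectation over a Gaussian vector $y$ of covariance $u'A^{-2}$, restricted to $|y|\le1$.

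Under this Gaussian law $\tau$ is centred. By (D1), $\mathbb P(\tau\le-t)\le e^{-t^2/u'}$. For the upper tail, fix a small $b>0$. Then

$$\mathbb E\exp\Big(\frac{t\tau}{u'}-\frac{(1+b^2)t^2|y|^2}{2u'}\Big)=e^{-t\chi}\prod_i\frac{A_i}{\sqrt{(A_i-t)^2+b^2t^2}}\le e^{C_bt^2\operatorname{tr}A^{-2}}.$$

Using (D1) again,

$$\mathbb P(\tau\ge t,\ |y|\le1)\le e^{-(1-c_2/2)t^2/2u'}.$$

So the weight $e^{(\tau^2-c_2\tau_+^2)/2u'}\mathbf 1_{|y|\le1}$ is bounded in $L^{1+c}$.

Under the same law, $R=u'\sum_{n<i\le n'}(G_i^2-1)/\alpha_i$ with independent standard Gaussians $G_i$. Moreover $\sum_{i>n}\alpha_i^{-2}\le Cn^{-1/3}$. Hölder's inequality in (D4) therefore gives, uniformly in $\theta$,

$$\mathbb E\exp\big(c\,n^{1/6}|R(y_\theta)|/u'\big)\le e^{C\ell^6\ln^2n}.$$

Apply Jensen's inequality in $\theta$, and then Markov's inequality. Since $n\ge\ell^{100}$, the left side of (D2) is at most $\ell n^{-1/12}$ in absolute value, outside probability $e^{-cn^{1/12}}$. Summing over $n=m,2m,4m,\dots$ proves the proposition. ∎
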